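# A Short Proof of the Rotation Equivariance Error Bound for U-Nets

Claude

*Autonomous unpublished manuscript*

## Abstract

Rotation equivariant convolutions lose their exact symmetry on a pixel grid, and the resampling layers of a U-Net add further error. Liu, Fu, Xie and Meng bounded the total error by $R_1h+R_2h^2$, where $h$ is the mesh size. In this paper, we give a short, self-contained proof of their theorem. We run the network on an image and on its rotation, and show that every layer preserves one inequality between the two runs. No limiting continuous network, Taylor expansion or regularity estimate for the feature maps is needed. The proof gives an explicit $R_1$, allows $R_2=0$, and does not use the Hessian hypotheses. The same inequality yields their corollary for arbitrary angles, with constants independent of the image size.

## 1. Introduction

Local patterns in images occur in many orientations, and a denoiser should treat these orientations alike. Equivariant convolutions build this prior into the architecture. After discretization the symmetry is only approximate, so one needs to know how much of it survives in a deep network.

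For the U-Net, Liu *et al.* [1, Theorem 3] answered this question. The error is at most $R_1h+R_2h^2$ for rotations in the symmetry group of the network. For arbitrary rotations it grows by at most $R_3t^{-1}h$, where $t$ is the order of the group [1, Corollary 1]. Their analysis estimates the individual operators, then the downsampling and upsampling blocks, and finally the whole network.

Two things make this route laborious. First, the operator estimates concern features sampled from smooth functions, so derivative bounds have to be carried through the network along with the error. Second, a convolution and its rotated copy are sums over different lattices, whose terms do not correspond to one another.

We deal with the first point by comparing the two runs at *arbitrary pairs* of positions. We deal with the second by rounding one continuous variable to both lattices. Our contributions are as follows:

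- We prove the theorem of [1] by a single induction, with one step for resampling and one for convolution. Only first derivatives of the image and filters enter.
- We obtain explicit constants. Apart from the usual product $\mathcal F$ of layer gains, $R_1$ does not involve the filter size. The bound therefore also tends to zero when the grid is refined under filters of fixed physical width.
- We obtain the arbitrary-angle bound from the same induction, without any dependence on the size of the image.

## 2. Related Work and Prior Knowledge

### 2.1. Equivariance Error Analysis

**Single Layers.** Group convolutions were introduced by Cohen and Welling [2], and their steerable forms are treated in [3]. Shen *et al.* [4] and Xie *et al.* [5] proved second-order error bounds for one discretized layer acting on smooth data. We use the layers of [5].

**Complete Networks.** The closest work besides [1] is that of Fu *et al.* [6], who treated deep networks without resampling. Their bound uses Hessians, and its arbitrary-angle term depends on the image size. Later results cover arbitrary-scale super-resolution [7] and learnable transformation groups [8].

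**Comparison with a Continuous Model.** Another standard route bounds the equivariance error by the distance to an exactly equivariant map; see [9, Proposition 11.2]. One must then construct that map, control its regularity, and estimate the discretization error. Habring and Holler [10] study such continuum limits for CNNs with pooling and upsampling. Our proof omits the intermediate model.

### 2.2. Prior Knowledge Used in the Proof

Propagating errors with the gain $\mathcal F=\prod_l n_{l-1}p^2F_l$ follows [6]. Writing a lattice sum as the integral of a step function is classical, and is used for CNNs in [10]. Comparing two solutions at two independent points is the doubling of variables familiar from Kruzhkov [11]. What we add is the combination of these devices in inequality (6) and Lemma 2. No result of the cited papers is used in the proofs.

## 3. Proposed Method

### 3.1. Notations and Concepts

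Let $S\le O(2)$ be a group of order $t$. The main case is $S=\{A_{\theta_k}\}$, where $A_\theta$ is the rotation by $\theta$ and $\theta_k=2k\pi/t$. The image $X$ consists of the samples of $r=(r_c)_{c\le n_0}$ on a grid of mesh $h$. The rotated image $\tilde\pi^R_\theta(X)$ consists of the samples of $r\circ A_\theta^{-1}$.

A feature map is a finite family $f=(f_b)$ of real functions on $\mathbb R^2$. The group permutes its channels $b$. It acts trivially for input and output images, and by $A(B,c)=(AB,c)$ for hidden features, where $B\in S$ is the orientation. We write $n_{l-1}$ for the number of channels entering the $l$-th convolution, orientations included.

**Equivariant Convolution.** The $l$-th convolution works at mesh $h_l=s_lh$. Let

$$\Gamma_l=\Big\{\big((i-\tfrac{p+1}2)h_l,\ (j-\tfrac{p+1}2)h_l\big):i,j\in\mathbb Z\Big\},$$

and let $P_l\subset\Gamma_l$ be the $p\times p$ stencil $1\le i,j\le p$. The layer maps $f$ to

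$$g_a(x)=\sum_b\sum_{u\in P_l}K_{ab}(u)\,f_b(x-u). \tag{1}$$

For the input, middle and output layers of [5], the kernels are, respectively,

$$K_{(B,d),c}(u)=\phi^l_{dc}(B^{-1}u),\quad K_{(B,d),(C,c)}(u)=\phi^l_{dc,B^{-1}C}(B^{-1}u),\quad K_{d,(B,c)}(u)=\phi^l_{dc}(B^{-1}u).$$

In all three cases,

$$K_{Aa,Ab}(v)=K_{ab}(A^{-1}v)\qquad(A\in S). \tag{2}$$

**Downsampling and Upsampling.** The operators in [1] are maxpooling, stride downsampling, nearest neighbor upsampling and bilinear upsampling. We need only a property that all four share:

> (R) The output $g_b(x)$ lies between the least and the greatest value of $f_b$ at the four corners of a cell of the input grid containing $x$.

**The Network.** The U-Net $\mathcal U=\mathrm{UNet}_{eq}$ consists of an input convolution, $m$ downsampling blocks, a middle convolution, $m$ upsampling blocks and an output convolution. A downsampling block is a convolution followed by downsampling by 2. An upsampling block is upsampling by 2 followed by two convolutions. ReLU may follow any layer.

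There are $N=3m+3$ convolutions. Let $\sigma h$ be the sum of their meshes, and let $\tau h$ be the sum of the input meshes of the resampling layers. Then

$$\sigma=\sum_{l=1}^Ns_l=2^{m+2}-1,\qquad \tau=3(2^m-1).$$

Any other arrangement of these layers is covered, with its own $\sigma$ and $\tau$.

**Conditions.** For every image channel and every filter $\phi^l$ of layer $l$, assume

$$|r_c|\le F_0,\quad\|\nabla r_c\|\le G_0,\quad|\phi^l|\le F_l,\quad\|\nabla\phi^l\|\le G_l,\quad \phi^l(u)=0\ \text{ for }\|u\|\ge\tfrac{p+1}2h_l, \tag{3}$$

with $F_l>0$. These are the conditions of [1] without the Hessian bounds. Put

$$w_l=n_{l-1}p^2F_l,\qquad \mathcal F=\prod_{l=1}^Nw_l.$$

**Equivariance Error.** As in [1], the image and the layers are defined at every position of the plane. At grid points the layers are the usual array operations, with no truncation at the image frame. The error at a pixel $y$, in each output channel, is

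$$\Big|\mathrm{UNet}_{eq}[\tilde\pi^R_\theta](X)-\tilde\pi^R_\theta[\mathrm{UNet}_{eq}](X)\Big|(y)=\Big|\mathcal U[r\circ A_\theta^{-1}](y)-\mathcal U[r](A_\theta^{-1}y)\Big|. \tag{4}$$

Remark 2 discusses padding and other ways of rotating the output.

### 3.2. Equivariance of Individual Layers

Fix $Q\in O(2)$ and $A\in S$, and let $\delta=\|Q-A\|$ be the operator norm of their difference. The reader interested only in rotations from $S$ may take $Q=A$.

Let $f$ and $f'$ be the features produced at the same stage from $r$ and from $r\circ Q^{-1}$. We say that $(f,f')$ has **type** $(W,\varepsilon)$ if, for all channels $b$ and all $x,y\in\mathbb R^2$,

$$|f'_b(y)|\le WF_0, \tag{5}$$

$$|f'_{Ab}(y)-f_b(x)|\le W\big(G_0\|y-Qx\|+\varepsilon\big). \tag{6}$$

At $y=Qx$, inequality (6) bounds the equivariance error. At other pairs of points it takes the place of a gradient bound, and it does not require the features to be continuous.

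**Lemma 1.** *Let $(f,f')$ have type $(W,\varepsilon)$. After ReLU, the pair has the same type. After a resampling layer with input mesh $h'$, it has type $(W,\ \varepsilon+2\sqrt2\,G_0h')$.*

**Lemma 2.** *Let $(f,f')$ have type $(W,\varepsilon)$. After the $l$-th convolution, the pair has type $(w_lW,\ \varepsilon+\eta_l)$, where*

$$\eta_l=\Big(\sqrt2\,G_0+2\sqrt2\,\frac{F_0G_l}{F_l}+\frac{p+1}2\,\delta G_0\Big)h_l .$$

All proofs are given in full in the supplementary material at the end of this paper.

### 3.3. Analysis of the Complete U-Net

Adding up the increments in the two lemmas gives the main result.

**Theorem 1.** *Assume (3), and set*

$$R_1=\sqrt2\,\mathcal F\Big[(\sigma+2\tau)G_0+2F_0\sum_{l=1}^N\frac{s_lG_l}{F_l}\Big].$$

*For all $Q\in O(2)$, $A\in S$ and $x,y\in\mathbb R^2$, every output channel satisfies*

$$\big|\mathcal U[r\circ Q^{-1}](y)-\mathcal U[r](x)\big|\le \mathcal FG_0\|y-Qx\|+R_1h+\tfrac{p+1}2\,\sigma\mathcal FG_0\|Q-A\|\,h. \tag{7}$$

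*In particular, for the rotations $A_{\theta_k}\in S$,*

$$\Big|\mathrm{UNet}_{eq}[\tilde\pi^R_{\theta_k}](X)-\tilde\pi^R_{\theta_k}[\mathrm{UNet}_{eq}](X)\Big|\le R_1h. \tag{8}$$

**Corollary 1.** *Assume (3), and let $S$ consist of $t$ rotations. For every angle $\theta$,*

$$\Big|\mathrm{UNet}_{eq}[\tilde\pi^R_{\theta}](X)-\tilde\pi^R_{\theta}[\mathrm{UNet}_{eq}](X)\Big|\le R_1h+R_3t^{-1}h,\qquad R_3=\tfrac\pi2(p+1)\,\sigma\mathcal FG_0 .$$

*If $S$ contains reflections, the same holds with $2R_3$ in place of $R_3$.*

These are Theorem 3 and Corollary 1 of [1], with $R_2=0$. The constants depend only on the depth, the channel numbers and the quantities in (3). We make no term-by-term comparison with the values in the supplement of [1]. The second-order estimates of [4, 5, 6] for networks without resampling are separate statements, which we do not reprove.

**Remark 1 (Meaning of the rate).** For fixed $p$, an $O(h)$ bound does not by itself detect equivariance, since Corollary 1 with $t=1$ applies to an ordinary U-Net. What matters is that $R_1/\mathcal F$ is free of $p$. Take $\phi^l=h_l^2\psi^l$ with fixed compactly supported $\psi^l$, and let $h\to0$ with $ph$ bounded. Then $\mathcal F$ and $G_l/F_l$ stay bounded, so the error on $S$ is still $O(h)$. The example in Section S.4 shows that this order cannot be improved.

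**Remark 2 (Conventions).** One may prefer to rotate the output array by nearest neighbor or bilinear interpolation. Applying (7) to the four grid points $x$ around $Q^{-1}y$ then gives the same bounds, with $\sqrt2\,\mathcal FG_0$ added to $R_1$. If the array is extended by an $L$-Lipschitz function instead, take the nearest grid point and add $(\mathcal FG_0+L)/\sqrt2$.

For a finite array with padding, the bounds apply wherever the padding does not affect the two values in (4). With zero padding, this includes every pixel if $r$ is supported in a centered disc whose distance from the frame exceeds the radius of the receptive field.

**Remark 3 (Skip connections).** A type remains valid when $W$ or $\varepsilon$ is increased. Replace each $w_l$ by $\max\{1,w_l\}$. Both parameters then increase along the network, so concatenating an earlier feature map preserves the current type. Theorem 1 and Corollary 1 thus hold with skip connections, for $\mathcal F=\prod_l\max\{1,w_l\}$.

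## 4. Conclusion

The equivariance error bound for U-Nets follows from one inequality between two runs of the network. Resampling preserves this inequality because it reads nearby values. Convolution preserves it because a lattice and its rotation can be matched at distance $O(h)$. The argument treats all four resampling operators and all rotation angles together, under first-order assumptions only.

## References

[1] H. Liu, J. Fu, Q. Xie and D. Meng. Rotation-equivariant self-supervised method in image denoising. *CVPR*, pages 12720–12730, 2025. arXiv:2505.19618.

[2] T. Cohen and M. Welling. Group equivariant convolutional networks. *ICML*, 2016.

[3] M. Weiler and G. Cesa. General E(2)-equivariant steerable CNNs. *NeurIPS*, 2019.

[4] Z. Shen, L. He, Z. Lin and J. Ma. PDO-eConvs: Partial differential operator based equivariant convolutions. *ICML*, 2020. arXiv:2007.10408.

[5] Q. Xie, Q. Zhao, Z. Xu and D. Meng. Fourier series expansion based filter parametrization for equivariant convolutions. *IEEE TPAMI*, 2023. arXiv:2107.14519.

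[6] J. Fu, Q. Xie, D. Meng and Z. Xu. Rotation equivariant proximal operator for deep unfolding methods in image restoration. *IEEE TPAMI*, 2024. arXiv:2312.15701.

[7] Q. Xie, J. Fu, Z. Xu and D. Meng. Rotation equivariant arbitrary-scale image super-resolution. arXiv:2508.05160, 2025.

[8] F. Tan, H. Yang, Q. Duan, K. Ye, Q. Xie and D. Meng. Image-to-image translation framework embedded with rotation symmetry priors. arXiv:2604.12805, 2026.

[9] M. Xuan. Implementing equivariant neural networks: A survey of representations, operators, and readouts. arXiv:2612.19084, 2026.

[10] A. Habring and M. Holler. A note on the regularity of images generated by convolutional neural networks. arXiv:2204.10588, 2022.

[11] S. N. Kruzhkov. First order quasilinear equations in several independent variables. *Math. USSR-Sbornik*, 10:217–243, 1970.

## Supplementary Material

Throughout, $g$ and $g'$ denote the outputs of the layer under consideration on $f$ and $f'$.

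### S.1. Proof of Lemma 1

ReLU is 1-Lipschitz and fixes $0$, so it preserves (5) and (6).

For resampling, (R) shows that $g_b(x)$ is a convex combination of values $f_b(x')$ with $\|x'-x\|\le\sqrt2h'$. Likewise, $g'_{Ab}(y)$ is a convex combination of values $f'_{Ab}(y')$ with $\|y'-y\|\le\sqrt2h'$. This gives (5). Every such pair of points satisfies

$$\|y'-Qx'\|\le\|y-Qx\|+2\sqrt2h'.$$

Applying (6) to these pairs and averaging proves the claim. ∎

### S.2. Proof of Lemma 2

The sum (1) has $n_{l-1}p^2$ terms, so $|g'_a|\le w_lWF_0$. It remains to prove (6).

By (3), each $K_{ab}$ is bounded by $F_l$, is $G_l$-Lipschitz, and vanishes for $\|u\|\ge\frac{p+1}2h_l$. Every point of $\Gamma_l\setminus P_l$ lies in this last region, so the sum (1) may be taken over all of $\Gamma_l$.

For $z\in\mathbb R^2$, let $u=u(z)$ and $v=v(z)$ be the points of $\Gamma_l$ nearest to $z$ and to $Az$. Ties occur only on a null set. Each of $u$ and $v$ takes every lattice value on a square of area $h_l^2$, and

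$$\|A^{-1}v-u\|=\|v-Au\|\le\|v-Az\|+\|z-u\|\le\sqrt2\,h_l. \tag{9}$$

Both convolutions are therefore integrals of step functions of $z$. Using (2) in the second one,

$$g_a(x)=\sum_b\frac1{h_l^2}\int K_{ab}(u)\,f_b(x-u)\,dz,\qquad g'_{Aa}(y)=\sum_b\frac1{h_l^2}\int K_{ab}(A^{-1}v)\,f'_{Ab}(y-v)\,dz.$$

The difference of the integrands is $T_1+T_2$, where

$$T_1=K_{ab}(u)\big[f'_{Ab}(y-v)-f_b(x-u)\big],\qquad T_2=\big[K_{ab}(A^{-1}v)-K_{ab}(u)\big]f'_{Ab}(y-v).$$

The term $T_1$ vanishes unless $\|u\|<\frac{p+1}2h_l$. This forces $u\in P_l$, so it confines $z$ to a set of area at most $p^2h_l^2$. On that set, (9) gives

$$\|(y-v)-Q(x-u)\|\le\|y-Qx\|+\|v-Au\|+\delta\|u\|\le\|y-Qx\|+\big(\sqrt2+\tfrac{p+1}2\delta\big)h_l.$$

Hence, by (6),

$$\frac1{h_l^2}\int|T_1|\,dz\le p^2F_lW\Big(G_0\|y-Qx\|+\varepsilon+\big(\sqrt2+\tfrac{p+1}2\delta\big)G_0h_l\Big).$$

The term $T_2$ vanishes unless $u\in P_l$ or $v\in P_l$, which confines $z$ to a set of area at most $2p^2h_l^2$. By (5) and (9),

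$$\frac1{h_l^2}\int|T_2|\,dz\le2p^2\cdot\sqrt2\,G_lh_l\cdot WF_0.$$

Adding these two bounds and summing over the $n_{l-1}$ channels $b$, we obtain

$$|g'_{Aa}(y)-g_a(x)|\le w_lW\big(G_0\|y-Qx\|+\varepsilon+\eta_l\big).\qquad∎$$

### S.3. Proofs of Theorem 1 and Corollary 1

The input pair has type $(1,0)$, because $|r_c|\le F_0$ and

$$|r_c(Q^{-1}y)-r_c(x)|\le G_0\|y-Qx\|.$$

By Lemmas 1 and 2, the output pair has type

$$\Big(\mathcal F,\ \ 2\sqrt2\,G_0\tau h+\sum_{l=1}^N\eta_l\Big).$$

Since $S$ acts trivially on the output channels, (6) for this pair is exactly (7). Taking $Q=A=A_{\theta_k}$ and $x=Q^{-1}y$ gives (8).

For the corollary, take $Q=A_\theta$ and $x=Q^{-1}y$ in (7), and let $A$ be the rotation in $S$ nearest to $Q$. Their angles differ by at most $\pi/t$, so $\|Q-A\|\le\pi/t$. If $S$ contains reflections, it has $t/2$ rotations, and $\|Q-A\|\le2\pi/t$. ∎

### S.4. An Example Attaining Order $h$

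This example supports Remark 1 and is not needed for the proofs above.

Take $m=1$, $S=\{\pm I\}$ and $p$ odd, with stride downsampling and bilinear upsampling. In each layer use a fixed nonnegative smooth radial bump of small support, scaled so that $\sum_{b,u}K_{ab}(u)=1$. Let $h\to0$ with $ph$ bounded and the stencil covering the bump. Then $R_1$ stays bounded.

Let $r(x)=1+x_1$ on the disc $\|x\|\le\frac12$. Convolution, ReLU and bilinear interpolation all reproduce positive affine functions. The stride layer reads each coarse grid point at a fixed offset $d$ with $|d_1|=h/2$. For $y$ near the origin we therefore have

$$\mathcal U[r\circ(-I)](y)=1-y_1-d_1,\qquad \mathcal U[r](-y)=1-y_1+d_1.$$

The equivariance error at the angle $\pi$ is exactly $h$.
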